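# A Superlinear Lower Bound for Deterministic Sink-Finding in Linear Programs over Cubes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider algorithms that solve a linear program (LP) by evaluating feasible bases in any order, learning from each one only the signs of the reduced costs. We show that every deterministic algorithm of this kind needs $\Omega((m/\log m)^{3/2})$ evaluations on some LP with $m$ equations and $2m$ nonnegative variables, even if the feasible region is a combinatorial cube whose feasible bases are known in advance.

The same bound follows for deterministic sink-finding in the unique sink orientations of the $m$-cube that come from P-matrix linear complementarity problems. The best published bound for these is linear. For the LP-induced orientations of Gärtner and Schurr, our bound applies to deterministic algorithms that evaluate only feasible bases.

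## 1 Introduction

Consider a linear program

$$\text{(LP)}\qquad \max\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge 0, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. A *basis* is a set $B$ of $m$ variables for which $A_B$ is invertible. It is *feasible* if $A_B^{-1}b\ge0$. The *reduced cost* of a variable $j\notin B$ is $c_j-c_B^TA_B^{-1}A_j$. To *evaluate* a feasible basis means to learn the signs of its reduced costs.

A *unique sink orientation* (USO) orients the edges of a cube so that each face has exactly one sink [12, 13]. Gärtner and Schurr [7] associate with (1.1) a USO of the $n$-cube whose sink solves the LP. An algorithm may evaluate any vertex of this cube, that is, ask for the orientations of the incident edges. Using this freedom to jump, they obtain a deterministic $O(2.58^m)$ algorithm for $n=2m$.

They also observe that their orientations come from P-matrix linear complementarity problems (PLCP), and therefore satisfy the Holt–Klee condition. They ask whether this condition can be exploited.

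In this paper, we prove a limit on what a deterministic algorithm can gain from jumping between feasible bases, or from PLCP structure alone. The lower bound has the following features.

- The hard instances are actual linear programs, with rational coefficients and $n=2m$.
- Their feasible regions are combinatorial cubes, so the optimum is never more than $m$ improving pivots away.
- The algorithm knows all feasible bases and may evaluate them in any order.
- Its memory and its computation between evaluations are unrestricted.

For general USO of the $m$-cube, Schurr and Szabó [11] proved a deterministic lower bound of $\Omega(m^2/\log m)$. Batziou, Fearnley, Hollender and Savani [2] recently obtained $\Omega(m^3/\log m)$, and Baligács, Disser and Mosis [1] obtained $m^{\Omega(\log m)}$, even for randomized algorithms. These constructions are not guaranteed to come from any LP or PLCP. The adversary of [11] can in fact be forced to leave that class [3].

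For orientations that do come from a PLCP, the best published lower bound known to us is the linear one of Borzechowski and Weber [3]. It improved a logarithmic bound, see [8]. Much larger bounds hold on actual LP for restricted families of pivot rules, for example in [5], but they do not cover arbitrary algorithms. The recent strongly polynomial algorithm for LP (see the account in [1]) does not settle how many evaluations are needed when only signs are visible.

Here is our result. *Cube programs* are defined in Section 2. They are nondegenerate LP with $n=2m$ whose variables come in $m$ pairs, the feasible bases being the sets with one variable from each pair.

**Theorem 1.1.** *Every deterministic algorithm that finds the optimal basis of every cube program with $m$ equations, and accesses its input only by evaluating feasible bases, needs*

$$\left(\tfrac1{64}-o(1)\right)\left(\frac{m}{\log_2 m}\right)^{3/2}$$

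*evaluations on some cube program with rational coefficients.*

**Corollary 1.1.** *The same bound holds for deterministic algorithms for each of the following tasks.*

*(i) Finding the sink of a PLCP-induced USO of the $m$-cube by vertex evaluations, even if the orientation is acyclic.*

*(ii) Finding the sink of an LP-induced USO with $n=2m$, if only vertices that are feasible bases may be evaluated.*

*(iii) Finding an optimal policy of a discounted Markov decision process with $m$ states and two actions per state, if evaluating a policy reveals only its improving switches. The discount factor may depend on the instance.*

We do not know how to remove the restriction in (ii), and we prove nothing about randomized algorithms.

**The approach.** The overall plan is due to Schurr and Szabó [11]. An adversary answers a number of queries, confines the sink to an unqueried face of logarithmic codimension, and starts again there. In an abstract USO, that face can be reoriented at will. In an LP, it inherits the coefficients that produced the earlier answers, and this is the difficulty.

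We group the coordinates into *gates* and *relays*, each of size $O(\log m)$. Let $r$ be of order $\sqrt{m/\log m}$. A block of $r$ gates can absorb $r$ queries, after which only one of its gates has to be fixed. The gates interact only through $r+1$ relays, and $r$ disjoint blocks can use the same relays one after the other. Fixing these relays then erases the interactions in all blocks at once. Thus $r^2$ queries cost the adversary only $O(r)$ groups, and it can repeat this $r$ times.

We borrow some further ideas. Keeping earlier answers valid by ever smaller perturbations is the method of [3]. Our rule for a single block is related to the linear-algebra adversary over $GF(2)$ in [8]. Hiding a large gain behind one exact configuration is familiar from the cycle gadgets in [6].

Section 2 introduces cube programs. Section 3 constructs gates and relays, and Section 4 shows that networks of them are realized by cube programs. Section 5 treats one block, and Section 6 assembles the adversary. Section 7 discusses what remains open.

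## 2 Cube programs

We identify the vertices of the $m$-cube with the sets $J\subseteq[m]$. Let $D_J$ be the diagonal matrix with ones in the positions $j\in J$ and zeros elsewhere. Unit vectors are written $\mathbf u_j$. For a statement $P$, the symbol $[P]$ is 1 if $P$ holds and 0 otherwise.

For $W\in\mathbb R^{m\times m}$ and $p,q\in\mathbb R^m$, consider

$$\max\ q^Tx\quad\text{s.t.}\quad (I-W)^Tx+\bar x=p,\quad x,\bar x\ge0. \tag{2.1}$$

Let $B(J)$ consist of the $x_j$ with $j\in J$ and the $\bar x_j$ with $j\notin J$. The corresponding columns form the matrix $(I-D_JW)^T$. If it is invertible, the system

$$\theta=Wy+q,\qquad y=D_J\theta \tag{2.2}$$

has a unique solution $y(J),\theta(J)$, and $\theta(J)=(I-WD_J)^{-1}q$. We call $\theta(J)_j$ the *signal* of coordinate $j$ at $J$.

**Definition 2.1.** *The LP (2.1) is a* cube program *if, for all $J\subseteq[m]$,*

*(i) $I-D_JW$ is invertible and $p^T(I-D_JW)^{-1}>0$, and*

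*(ii) no entry of $\theta(J)$ is zero.*

**Lemma 2.1.** *The feasible region of a cube program is a combinatorial $m$-cube, with feasible bases $B(J)$. The objective function orients the edge in direction $j$ at $J$ towards the endpoint containing $j$ if and only if $\theta(J)_j>0$. This orientation is an acyclic PLCP-induced USO.*

*Proof.* By (i), each $B(J)$ is a nondegenerate feasible basis. Its vertex has exactly $m$ edges, and these lead to the vertices $B(J\triangle\{j\})$. The graph of a pointed polyhedron is connected, so there are no other vertices. There are no unbounded edges either. Hence the region is a polytope with the vertex-facet incidences of a cube.

By (2.2), $y(J)$ is the vector of simplex multipliers at $B(J)$. The reduced cost of $x_j$ for $j\notin J$ is therefore $\theta(J)_j$, and that of $\bar x_j$ for $j\in J$ is $-\theta(J)_j$. This gives the orientation. It is acyclic because it follows a linear function.

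The pivot element in passing from $B(J)$ to $B(J\triangle\{j\})$ is positive, and it equals the ratio of the two basis determinants. So all $\det(I-D_JW)$ are positive. These are the principal minors of $I-W$, which is thus a P-matrix.

In the complementarity problem $w=(I-W)y-q$, the basic variables at $J$ are $y_j=\theta(J)_j$ for $j\in J$ and $w_j=-\theta(J)_j$ otherwise. Its orientation [12] makes an edge outgoing when the corresponding basic variable is negative, and this agrees with ours. ∎

Evaluating $B(J)$ therefore means learning the sign vector of $\theta(J)$.

**The LP-induced USO.** For a set $B$ of variables of (1.1), let $x_\varepsilon(B)$ minimize

$$f_\varepsilon(x)=\|Ax-b\|^2-2\varepsilon c^Tx+\varepsilon^2\|x\|^2$$

among the vectors supported on $B$. In the orientation of [7], the edge at $B$ in direction $j\in B$ is incoming if and only if $x_\varepsilon(B)_j>0$. The edge in direction $j\notin B$ is outgoing if and only if $\nabla f_\varepsilon(x_\varepsilon(B))_j<0$. In both conditions, $\varepsilon>0$ is sufficiently small.

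**Lemma 2.2.** *Let $B$ be a feasible basis of a cube program. In the LP-induced USO, the outgoing edges at $B$ are exactly those of the nonbasic variables with positive reduced cost.*

*Proof.* Put $y=A_B^{-T}c_B$. From $(A_B^TA_B+\varepsilon^2I)x_B=A_B^Tb+\varepsilon c_B$ we get

$$x_\varepsilon(B)_B=A_B^{-1}(b+\varepsilon y)+O(\varepsilon^2),$$

which is positive for small $\varepsilon$. For $j\notin B$, the partial derivative is $-2\varepsilon(c_j-y^TA_j)+O(\varepsilon^2)$, and the reduced cost $c_j-y^TA_j$ is nonzero. ∎

## 3 Gates and relays

We will specify $W$, $q$ and $p$ implicitly, by joining small systems of equations. Fix an even number $k$.

**Definition 3.1.** *A* component *is a system of affine equations in vectors $y,\theta\in\mathbb R^k$, an* input *$a$, an* output *$z$, a* potential *$\phi$, and possibly auxiliary variables, with the following property.*

*For every* state *$U\subseteq[k]$ and all values of $a\in\mathbb R$ and $e\in\mathbb R^k$, the system together with $y=D_U\theta+e$ has a unique solution. This solution satisfies, for all $j$,*

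$$\left|\frac{\partial z}{\partial a}\right|\le1,\qquad \left|\frac{\partial \phi}{\partial a}\right|\le 2^k,\qquad \frac{\partial\phi}{\partial e_j}>0,\qquad \frac{\partial\phi}{\partial e_j}\ge\left|\frac{\partial z}{\partial e_j}\right|. \tag{3.1}$$

The vector $e$ and the potential serve only to verify Definition 2.1(i). The signals of a component are the values $\theta_j$ for $e=0$.

A *key* is a set $S\subseteq[k]$ of size $k/2$. Given a key, define

$$\sigma_j=1,\quad v_j=\theta_j-y_j\quad(j\in S),\qquad\qquad \sigma_j=-1,\quad v_j=y_j\quad(j\notin S).$$

Call $j$ *wrong* in state $U$ if $j\in U\triangle S$. The equation $y=D_U\theta+e$ then reads

$$v_j=[j\text{ is wrong}]\,\theta_j-\sigma_je_j. \tag{3.2}$$

**Gates.** The *gate* with key $S$, *offset* $\omega\ge0$ and parameter $L>1$ has one auxiliary variable $g$. Its equations are

$$\begin{aligned}
\theta_j&=a+\sigma_jg+(L-1)\sum_{i<j,\ \sigma_i=\sigma_j}v_i\qquad(j\in[k]),\\
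g&=\omega-(L-1)\sum_{j}\sigma_jv_j,\\
z&=\phi=g-\omega .
\end{aligned}$$

**Lemma 3.1.** *A gate is a component. In state $U$, put $\ell=|S\setminus U|$ and $\ell'=|U\setminus S|$. For $e=0$,*

$$z=\frac{(L^{\ell'}-L^{\ell})\,a+\omega}{L^{\ell}+L^{\ell'}-1}-\omega ,$$

*and $\theta_j$ is a positive multiple of*

$$(2L^{\ell'}-1)a+\omega\quad(j\in S),\qquad\qquad (2L^{\ell}-1)a-\omega\quad(j\notin S). \tag{3.3}$$

*Proof.* Go through $S$ in increasing order. Keep a running value that starts at $a+g$ and grows by $(L-1)v_j$ at $j$. Just before $j$, it equals $\theta_j$. By (3.2), step $j$ multiplies it by $L$ if $j$ is wrong, and in either case then subtracts $(L-1)e_j$. The complement of $S$ is treated likewise, starting from $a-g$. We obtain

$$\begin{aligned}
(L-1)\sum_{j\in S}v_j&=(L^{\ell}-1)(a+g)-\sum_{j\in S}w_je_j,\\
(L-1)\sum_{j\notin S}v_j&=(L^{\ell'}-1)(a-g)+\sum_{j\notin S}w_je_j,
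\end{aligned}$$

where each $w_j$ is $L-1$ times a power of $L$. The equation for $g$ becomes

$$(L^{\ell}+L^{\ell'}-1)\,g=\omega+(L^{\ell'}-L^{\ell})\,a+\sum_jw_je_j .$$

This determines $g$, and with it all other variables. The inequalities (3.1) follow from $w_j>0$ and $|L^{\ell'}-L^\ell|\le L^\ell+L^{\ell'}-1$. For $e=0$, the signal $\theta_j$ is a power of $L$ times $a+\sigma_jg$, which gives (3.3). ∎

Now let $L\to\infty$. The point of the construction is that $\ell'-\ell=|U|-k/2$ does not depend on the key. Define

$$s(U)=\operatorname{sign}(|U|-k/2)\in\{-1,0,1\}.$$

The *ideal gate* with key $S$ and offset $\omega$ has, by definition, the output and signals

$$z=s(U)\,a-[U\ne S]\,\omega,\qquad
\theta_j=\begin{cases}a+\omega&\text{if } j\in S\text{ and }U\subseteq S,\\ a-\omega&\text{if } j\notin S\text{ and }U\supseteq S,\\ a&\text{otherwise.}\end{cases} \tag{3.4}$$

We call it *free* if $\omega=0$, and *locked* if $\omega>0$. A free ideal gate behaves in the same way for all keys. The adversary can therefore use it many times before choosing its key.

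**Relays.** Every relay has the potential $\phi=\sum_j2^{k-j}y_j$. A *free relay* is given by $\theta_j=a$ for all $j$, and $z=a$. A *locked relay* has a key $S$, an offset $\omega>0$ and a parameter $0<\delta<1/2$. It is given by

$$\theta_j=a+\sigma_j\omega-(1-\delta)\sum_{i<j}v_i,\qquad z=(1-\delta)\sum_jv_j .$$

**Lemma 3.2.** *Relays are components. For a locked relay and $e=0$, the following hold.*

*(i) Each signal is a linear function of $(a,\omega)$ with a positive coefficient of $a$. The output is a linear function of $(a,\omega)$ in which $a$ has the coefficient $1-\delta^{|U\triangle S|}$.*

*(ii) If $U=S$, then $z=0$ and $\theta_j=a+\sigma_j\omega$.*

*(iii) If $U\ne S$ and $a=0$, then $z\neq0$.*

*Proof.* The free case is immediate. In the locked case, put $t_j=a-(1-\delta)\sum_{i\le j}v_i$. Then $t_0=a$, $\theta_j=t_{j-1}+\sigma_j\omega$ and $z=a-t_k$. By (3.2),

$$t_j=\begin{cases}\delta t_{j-1}+(1-\delta)\sigma_j(e_j-\omega)&\text{if $j$ is wrong},\\ t_{j-1}+(1-\delta)\sigma_je_j&\text{otherwise.}\end{cases}$$

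This gives unique solvability, (i) and (ii).

The recursion also shows that all partial derivatives of $z$ and of the $y_i$ with respect to $a$ and $e_j$ have absolute value at most 1. Moreover, $\partial y_j/\partial e_j=1$, and $\partial y_i/\partial e_j=0$ for $i<j$. Hence

$$\frac{\partial\phi}{\partial e_j}\ge2^{k-j}-\sum_{i>j}2^{k-i}=1,$$

and (3.1) follows.

In (iii), induction gives $|t_j|\le\omega$ for all $j$. The last wrong coordinate then yields $|t_k|\ge(1-2\delta)\omega>0$. ∎

We refer to ideal gates and relays as *units*. They share three properties.

- **(P1)** In each state, $z=Ga+h$ for constants $G,h$ with $|G|\le1$. Each signal is affine in $a$ with positive slope.
- **(P2)** A free unit has $h=0$, and all its signals equal $a$. We have $G=s(U)$ for a gate and $G=1$ for a relay.
- **(P3)** A locked unit in state $S$ has output 0 and signals $a+\sigma_j\omega$. In every other state, $h\ne0$.

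## 4 Networks

Let $\|C\|$ be the sum of the absolute values of all entries of a matrix $C$. It bounds the operator norms of $C$ for the 1-, 2- and $\infty$-norm. Fix a positive constant $\gamma\le2^{-k-2}$, to be specified in (5.2).

A *network* consists of units on disjoint sets of $k$ coordinates, and a square matrix $C$, indexed by the units, with $\|C\|<\gamma$. Inputs and outputs are linked by

$$a=Cz .$$

A cube vertex $J$ assigns a state to each unit. Collect the constants from (P1) in a diagonal matrix $G=G(J)$ and a vector $h=h(J)$. The inputs at $J$ are then

$$a=(I-CG)^{-1}Ch, \tag{4.1}$$

and they determine the signals of the network at $J$.

**Theorem 4.1.** *For every network, there is a cube program with rational coefficients whose signals agree in sign with all nonzero signals of the network.*

*Proof.* Replace each ideal gate by the gate with the same key and offset and with parameter $L$. For free gates, use any key.

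Fix $J$ and $e$. Consider all component equations together with $a=Cz$ and $y=D_J\theta+e$. Solving each component for its output leaves a linear system for $a$. Its matrix is $I-CG$, for a diagonal $G$ with entries in $[-1,1]$. Hence there is a unique solution.

For $J=\emptyset$, we have $y=e$. So the component equations and $a=Cz$ determine all variables as affine functions of $y$. Let $\Phi$ be the sum of all potentials, and define $W,q,p$ by

$$\theta=Wy+q,\qquad \Phi=p^Ty+\text{const}.$$

For general $J$, the full system is then equivalent to $(I-D_JW)y=D_Jq+e$. Therefore $I-D_JW$ is invertible, and $p^T(I-D_JW)^{-1}$ is the gradient of $\Phi$ with respect to $e$.

We show that this gradient is positive. Increase $e_j$ by 1, where $j$ belongs to component $\nu$. Let $z'$ and $\phi'$ be the derivatives with respect to $e_j$ that appear in (3.1). The inputs change by a vector $\Delta$ with

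$$\Delta=C(G\Delta+z'\mathbf u_\nu),$$

so $\|\Delta\|_1\le2\gamma|z'|$. Thus $\Phi$ increases by at least

$$\phi'-2^k\cdot2\gamma|z'|\ \ge\ \phi'/2\ >\ 0 .$$

This proves Definition 2.1(i) for every $L>1$.

Now take $e=0$ and let $L\to\infty$. By Lemma 3.1, the coefficients of each gate's output converge to those in (3.4). Hence all inputs converge to (4.1). Comparing (3.3) with (3.4), we see that every nonzero signal of the network has its sign reproduced for large $L$. There are finitely many signals, so one $L$ works for all of them.

The properties established so far survive small changes of $W,q,p$. Choose $W$ and $p$ rational. Then choose $q$ rational and outside the finitely many hyperplanes on which an entry of some $(I-WD_J)^{-1}q$ vanishes. This gives Definition 2.1(ii). ∎

**Keeping answers valid.** The *target face* $F$ of a network consists of the vertices at which every locked unit has its key as its state. At such a vertex, $h=0$ and hence $a=0$. By (P3), all edges in the coordinates of locked units point into $F$.

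A *record* $R$ is a set of vertices, each with an answer in $\{+,-\}$ for every coordinate. A network *explains* $R$ if no vertex of $R$ lies in $F$, and the signals at these vertices have the recorded signs. Signals depend continuously on $C$ and on the offsets, so sufficiently small changes of these preserve the recorded signs.

**Lemma 4.1.** *By an arbitrarily small change of $C$ in the columns of locked units, all signals at all vertices outside $F$ can be made nonzero.*

*Proof.* Fix $J\notin F$ and a coordinate of a unit $\mu$. Its signal is a rational function of the entries in these columns. It suffices to show that this function is not constant, since then the finitely many zero sets are nowhere dense.

By (P3), some locked unit $\nu$ has $h_\nu\ne0$. Let $C_0$ arise from $C$ by setting the columns of all locked units to zero. By (P2), $C_0h=0$. For the matrix

$$C_0+\tau(I-C_0G)\mathbf u_\mu\mathbf u_\nu^T,$$

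formula (4.1) gives $a=\tau h_\nu\mathbf u_\mu+O(\tau^2)$. By (P1), the signal varies with $\tau$. ∎

**Lemma 4.2.** *Suppose that a network explains $R$, and $|R|<\binom{k}{k/2}$. Then any free unit can be locked, without changing $C$, so that the network still explains $R$.*

*Proof.* Locking only shrinks $F$. For a gate, take any key and a small offset.

For a relay, choose a key that is not its state at any vertex of $R$. First use the equations of a locked relay with $\omega=0$, and let $\delta\to0$. By Lemma 3.2(i), its coefficient $G$ tends to 1 at all vertices of $R$. So all inputs there tend to their old values. The relay's own signals are positive multiples of its input. Hence all recorded signs are correct for small $\delta$. Fix such a $\delta$, and then take $\omega>0$ small. ∎

## 5 A single phase

In a phase, the adversary answers $r$ queries in $F$, using a block of $r$ free gates. The *pattern* of a query is the vector $s\in\{-1,0,1\}^r$ of the values $s(U)$ of these gates. The adversary gives one sign per gate, to be used for all its coordinates.

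Its aim is that some gate always receives "$-$" when more than half of its coordinates belong to the queried set, and "$+$" otherwise. That gate can be locked afterwards.

**The answering rule.** We first describe the answers without reference to a network.

**Lemma 5.1.** *There is a deterministic rule that receives patterns $s^1,\dots,s^r$ one at a time, answers each with a vector in $\{+,-\}^r$, and has the following property.*

*For every input sequence, there are an ordering $\nu_1,\dots,\nu_r$ of $[r]$ and numbers $c_{ij}$ such that the functions*

$$\psi_0=1,\qquad \alpha_i=\sum_{0\le j<i}c_{ij}\psi_j,\qquad \psi_i=s_{\nu_i}\alpha_i\qquad(i=1,\dots,r) \tag{5.1}$$

*of a pattern $s$ satisfy, for all $i$ and $t$:*

*(i) $\alpha_i(s^t)$ is nonzero, and its sign is the answer for $\nu_i$ at time $t$;*

*(ii) $\alpha_r(s^t)<0$ if and only if $s^t_{\nu_r}=1$.*

*Proof.* The rule maintains *committed* indices $\nu_1,\dots,\nu_l$ with functions as in (5.1), where no $\alpha_i$ vanishes on any pattern. It answers with the sign of $\alpha_i$ for $\nu_i$, and with the sign of $\frac12-s_\nu$ for an uncommitted $\nu$.

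Let $P$ be the set of patterns seen so far. The invariant is that, as functions on $P$, the $\psi_0,\dots,\psi_l$ are linearly independent, and their span contains $s_\nu$ for every uncommitted $\nu$. After the first pattern, this holds with $l=0$.

Suppose that a further pattern enlarges $P$ to $P'$. Before answering, repeat the following step as long as some uncommitted $s_\nu$ lies outside the span on $P'$.

Choose a linear combination $\xi$ of $\psi_0,\dots,\psi_l$ that equals $s_\nu$ on $P$. Commit $\nu$ with

$$\alpha_{l+1}=c-\xi,\qquad \psi_{l+1}=c\,s_\nu-s_\nu\xi,\qquad 0<c<1 .$$

Since $s_\nu$ is outside the old span on $P'$, at most one value of $c$ puts $\psi_{l+1}$ inside it. Choose $c$ different from this value and from all values of $\xi$. On $P$, the function $\alpha_{l+1}=c-s_\nu$ has the sign of $\frac12-s_\nu$. So it matches the earlier answers for $\nu$.

When the repetition stops, the invariant holds for $P'$. Independence implies $l+1\le|P'|\le r$, so at least one index is always uncommitted.

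After the last pattern, append all uncommitted indices $\nu$ to the ordering. For each, take $\alpha=\frac12-\xi$, where $\xi$ represents $s_\nu$ on $P$. This gives (i) and (ii). ∎

Fix such a rule. There are finitely many input sequences. Hence there is a number $\Lambda\ge1$, depending only on $r$, such that always

$$\sum_j|c_{ij}|\le\Lambda,\qquad \Lambda^{-1}\le|\alpha_i(s^t)|\le\Lambda .$$

From now on,

$$\gamma=2^{-k-2}(4\Lambda)^{-r-1}. \tag{5.2}$$

**Wiring a block.** Call a free gate $\nu$ *isolated* if $C_{\mu\nu}=C_{\nu\mu}=0$ for every free unit $\mu$.

For the rest of this section, fix a network, a set $H$ of $r+1$ free relays, and a block $K$ of $r$ isolated gates. Let $Q$ be a sequence of $r$ vertices in $F$, and apply Lemma 5.1 to their patterns. We regard $\alpha_i$ and $\psi_i$ as functions on $Q$.

The relays may already carry much stronger signals from other blocks. The next lemma shows that they still have room for $K$. For the moment, we drive the network by an external vector $d$.

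**Lemma 5.2.** *After an arbitrarily small change of the entries of $C$ between $K$ and $H$, there is a vector $d$ with the following property. For every $J\in Q$, the solution of*

$$a=CG(J)a+d, \tag{5.3}$$

*with all matrices and vectors restricted to the free units, is positive outside $K$ and has the sign of $\alpha_i(J)$ at $\nu_i$. Moreover, $C_{\mu\nu_r}=0$ for all free $\mu$.*

*Proof.* Start with $d_\mu=1$ outside $K$ and $d_\mu=0$ on $K$. Then $\|a-d\|_\infty\le2\gamma$, so $a$ is positive outside $K$.

We connect $\nu_1,\dots,\nu_r$ in this order. Call a function on $Q$ *readable* if it has the form $J\mapsto c+\rho^Ta_H(J)$, where $a(J)$ is the current solution of (5.3). Put $\epsilon_j=(4\Lambda)^j\gamma$. Before step $i$, we maintain readable functions $\tilde\psi_j$ with

$$|\tilde\psi_j-\psi_j|<\epsilon_j\quad\text{on }Q\qquad(0\le j<i). \tag{5.4}$$

Initially, $\tilde\psi_0=1$.

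In step $i$, write $\nu=\nu_i$. The function $\tilde\alpha=\sum_{j<i}c_{ij}\tilde\psi_j$ is readable, say $\tilde\alpha=c+\rho^Ta_H$. It differs from $\alpha_i$ by at most $\Lambda\epsilon_{i-1}$, which is less than $\Lambda^{-1}$ by (5.2). So it has the same sign as $\alpha_i$.

Since $|H|>r$, there is a vector $\lambda\in\mathbb R^H$ of Euclidean length 1 with

$$\lambda^Ta_H(J)=0\qquad(J\in Q). \tag{5.5}$$

For a small $\tau>0$, set

$$d_\nu=\tau c,\qquad C_{\nu H}=\tau\rho^T,\qquad C_{H\nu}=\tau\lambda .$$

If $i=r$, omit the last assignment.

Let $a^\tau$ be the new solution of (5.3). As $\tau\to0$, we have

$$a^\tau\to a,\qquad a^\tau_\nu/\tau=c+\rho^Ta^\tau_H\to\tilde\alpha .$$

For small $\tau$, the input of $\nu$ therefore has the required sign, and the signs established earlier persist. The inequalities (5.4) also persist if each $\tilde\psi_j$ keeps its coefficients and reads $a_H^\tau$.

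For $i<r$, it remains to provide $\tilde\psi_i$. Let $C$ denote the matrix before this step, in which $\nu$ is isolated, and extend $\lambda$ by zeros. On all free units other than $\nu$,

$$a^\tau=a+\tau s_\nu a^\tau_\nu\,(I-CG)^{-1}\lambda .$$

By (5.5), the readable function $\tilde\psi_i:=\tau^{-2}\lambda^Ta_H^\tau$ converges to $\kappa\,s_\nu\tilde\alpha$, where

$$\kappa(J)=\lambda^T(I-CG(J))^{-1}\lambda,\qquad|\kappa(J)-1|\le2\gamma .$$

This limit differs from $\psi_i=s_\nu\alpha_i$ by at most

$$(1+2\gamma)\Lambda\epsilon_{i-1}+2\gamma\Lambda<4\Lambda\epsilon_{i-1}=\epsilon_i .$$

Hence (5.4) extends to $j=i$ for small $\tau$.

Each $\tau$ may be arbitrarily small. So the total change is arbitrarily small, and $\|C\|<\gamma$ holds throughout. ∎

**Closing the phase.** The full answer to a query $J\in Q$ is defined as follows.

- A coordinate $j$ of a locked unit receives the sign $\sigma_j$.
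- The coordinates of a gate in $K$ receive that gate's sign from Lemma 5.1.
- All other coordinates receive "$+$".

These answers can be given as the queries arrive. We now lock the last gate and let its offset supply the vector $d$.

**Theorem 5.1.** *Suppose that the network explains a record $R$, and $r<\binom k{k/2}$. Then some network explains $R$ together with the above answers to $Q$. It arises by locking one gate of $K$, and changing $C$ only in the column of that gate and between $K$ and $H$.*

*Proof.* Apply Lemma 5.2 with a change so small that $R$ is still explained. Let $\bar a(J)$ be the solution of (5.3), and let $\nu=\nu_r$. In this proof, "free" and "locked" refer to the network before $\nu$ is locked.

Choose a key $S$ for $\nu$ that differs from its states at all vertices of $Q$. Then $Q$ lies outside the new target face. Give $\nu$ an offset $\omega>0$, and set

$$C_{\mu\nu}=-\beta d_\mu\qquad\text{for all free }\mu\text{, including }\mu=\nu .$$

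The positive numbers $\beta$ and $\omega$ are chosen below.

Let $J\in Q$. The locked units have output 0, and $\nu$ has output $s_\nu a_\nu-\omega$. The inputs of the free units therefore satisfy (5.3), with the matrix from Lemma 5.2 and with $d$ replaced by $\beta(\omega-s_\nu a_\nu)d$. It follows that

$$a=\frac{\beta\omega}{1+\beta s_\nu\bar a_\nu(J)}\ \bar a(J). \tag{5.6}$$

Choose $\beta$ so small that these denominators are positive, $\|C\|<\gamma$, and $R$ is still explained for $\omega=0$. For every $\omega>0$, the inputs (5.6) have the announced signs. By (P2), this settles all free units other than $\nu$.

Consider $\nu$, whose state is some $U\ne S$. By (3.4), a signal $a_\nu+\omega$ occurs only if $U\subsetneq S$. Then $s_\nu=-1$, so $a_\nu>0$ by Lemma 5.1(ii). Likewise, a signal $a_\nu-\omega$ occurs only if $U\supsetneq S$, and then $a_\nu<0$. Thus all signals of $\nu$ have the sign of $a_\nu$.

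Finally, all inputs at $J$ are proportional to $\omega$. For small $\omega$, (P3) shows that the signals of the locked units have the signs $\sigma_j$. For small $\omega$, the record $R$ also remains explained. ∎

## 6 The lower bound

*Proof of Theorem 1.1.* Let $m$ be large, and put

$$k=4\lceil\log_2m\rceil,\qquad r=\left\lfloor\sqrt{m/(4k)}\right\rfloor .$$

Then $\binom k{k/2}\ge2^{k/2}\ge m^2>2r^3$. We show that $r^3$ evaluations are needed, which is the claimed bound.

Start with $2r^2$ free gates, $r(r+1)$ free relays, $C=0$, and an empty record. These units occupy at most $4kr^2\le m$ coordinates. The remaining coordinates always receive the answer "$+$". In the final LP, they get zero rows and columns in $W$, and $p_j=q_j=1$.

Run the algorithm until it stops or has made $r^3$ evaluations. If it stops earlier, count its output as one more query. Afterwards, the adversary completes the schedule below with arbitrary queries in the current target face. The record never has more than $2r^3$ vertices.

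The adversary plays $r$ *rounds*. At the start of each round, the network explains the record, and

$$C_{\mu\nu}=0\quad\text{whenever $\mu$ and $\nu$ are both free.} \tag{6.1}$$

For a round, choose a set $H$ of $r+1$ free relays, and $r$ disjoint blocks of $r$ free gates. For each block $K$ in turn, play the following phase.

1. Apply Lemma 4.1, keeping the record explained.
2. Answer queries outside $F$ by the signs of the current network, and add them to the record. Answer queries in $F$ as in Section 5.
3. After $r$ queries in $F$, apply Theorem 5.1 and add these queries to the record.

A phase changes $C$ only between $K$ and $H$, and in columns of units that are locked at its end. So the blocks still to be used remain isolated, as Section 5 requires.

After the $r$ phases, every nonzero entry between free units involves $H$. Lock all relays in $H$ by Lemma 4.2. This restores (6.1).

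Each round locks $r$ gates and $r+1$ relays, so there are enough free units for $r$ rounds. Together, the rounds answer $r^3$ queries in target faces, besides those outside them. In particular, all queries of the algorithm are answered.

At the end, lock all remaining units by Lemma 4.2. The target face is now a single vertex, and it is not in the record. Its signals are nonzero and make all its edges incoming.

By Theorem 4.1, some rational cube program gives all the recorded answers and has this vertex as its optimum. On this program, the algorithm makes at least $r^3$ evaluations or outputs a wrong basis. ∎

*Proof of Corollary 1.1.* Parts (i) and (ii) follow from Lemmas 2.1 and 2.2.

For (iii), we turn a cube program into the LP of a Markov decision process by row operations and positive column scalings. These preserve the signs of all reduced costs. The correspondence is known from the theory of hidden K-matrices, see [10]; we include the short argument.

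Let $A$ be the constraint matrix of (2.1). For each $i$, the minimum of $x_i+\bar x_i$ over the feasible region is positive. By duality, there is a row vector $t_i$ with $t_ip>0$ such that $t_iA$ is nonpositive in the columns of $x_j$ and $\bar x_j$ for all $j\ne i$. Let $T$ have the rows $t_i$.

Each matrix $T(I-D_JW)^T$ has nonpositive off-diagonal entries, and it maps a positive vector to $Tp>0$. Such a matrix is invertible, with a nonnegative inverse [4, Section 3.11]. In particular, $T$ is invertible.

The feasible region is bounded, so some $v$ satisfies $v^TTA>0$. Multiplying by one of the nonnegative inverses shows that $v>0$. Multiply row $i$ of the transformed system by $v_i$. All column sums are now positive.

Scale each column to have sum $1-\eta$, with $\eta<1$ so close to 1 that no entry exceeds 1. Both columns of pair $j$ then have the form $\mathbf u_j-\eta\pi$, for probability vectors $\pi$, and the right-hand side is positive. This is the standard LP of a Markov decision process with discount factor $\eta$ and two actions per state. Its policies are the $B(J)$, and its improving switches are the variables with positive reduced cost. ∎

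## 7 Discussion

Our orientations are induced by linear functions on polytopes, so they are acyclic and satisfy the Holt–Klee condition [9]. Hence no deterministic algorithm that relies only on these properties and on PLCP structure can find the sink with a nearly linear number of evaluations.

The main open question concerns unrestricted access to the LP-induced USO. That cube has $4^m$ vertices, and our adversary controls the answers at the $2^m$ feasible bases. At other vertices, the key of a free gate need not stay hidden. Corollary 1.1 shows that a deterministic algorithm beating our bound would have to evaluate such vertices. It would also have to use more than the P-matrix property, for instance the symmetry of the matrix $A^TA+\varepsilon^2I$ behind the reduction in [7]. Whether such an algorithm exists is open.

The adversary chooses its coefficients after seeing the queries, both in Lemma 5.1 and in (5.5). This is why the proof does not apply to randomized algorithms. We have also made no attempt to bound the encoding length of the coefficients.

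Finally, each of the $r^2$ phases assigns $\Theta(r^2)$ new entries of $C$. This uses up a constant fraction of the matrix, so we expect that an exponent above $3/2$ requires a different construction.
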